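\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NNR}{\mathrm{NNR}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{A Nearest-Point View of the Manifold Risk Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For data on a manifold, Zhang et al.\ (2022) bounded the adversarial risk of a
classifier by risks due to normal and in-manifold perturbations. Their proof
uses the tubular neighborhood theorem and three lemmas. We give a half-page
proof that uses a nearest point and one continuous function. It applies to
every perturbation budget, needs only a $C^1$ manifold, and removes the
standard risk from both bounds. The second bound, for classifiers with zero
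normal risk, needs a condition on the support of the data. The original proof
uses this condition, although the original statement omits it. We show that the
statement is false without it, and we determine exactly the input distributions
for which it holds.
\end{abstract}

\section{Introduction}

When data lie on a manifold in $\R^D$, an adversary can move a sample along the
manifold, perpendicular to it, or obliquely. The Risk Decomposition theorem of
Zhang, Zhang, Hu, Goswami, Chen and Metaxas \cite[Theorem~1]{source} controls
arbitrary attacks in terms of the first two kinds. Part (i) bounds the
adversarial risk by the sum of the standard, normal, in-manifold and
nearby-normal risks. Part (ii) says that the standard and in-manifold risks
suffice when the normal risk is zero.

The proof in \cite{source} starts from the tubular neighborhood theorem, which
gives a unique projection onto the manifold for small budgets. Part (i) is
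obtained from two lemmas about a partition into four events. Part (ii) uses a
third lemma, which carries open sets back and forth through the projection and
distinguishes cases according to where the score function vanishes.

In this paper, we show that no projection map is needed. \emph{Any} point of
the manifold nearest to the adversarial example proves part (i), and the sign
of one explicit continuous function then proves part (ii). The only geometric
inputs are that a derivative vanishes at a minimum and that normal spaces vary
continuously. The restriction to small budgets disappears together with the
tubular neighborhood.

The statement needs one correction. Part (ii) is printed for an arbitrary
distribution, and in that generality it is false. Its proof
\cite[Appendix~A, Lemma~3]{source} takes a nonempty open subset $W$ of the
manifold to have positive probability, which amounts to assuming that the data
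have full support. We make this hypothesis explicit. We also show that our
result implies the printed part (ii) for every input distribution for which it
is true.

\subsection{Related Works}

\noindent\textbf{Risk Decomposition.}
The adversarial risk was split into a standard error and a boundary error in
\cite{trades}. The manifold decomposition is due to \cite{source}, whose proof
is the simplest earlier one we know. There is also a journal version
\cite{journal}. We have seen only its abstract, so our comparisons refer to
\cite{source}. We keep two ideas from \cite{source}: moving an adversarial
example back to the manifold at the cost of doubling the budget, and using
continuity to spread a normal attack to an open set of base points. Our
contribution is to carry them out without a tubular neighborhood and without
the accompanying case analysis.

\myparagraph{Manifold Geometry.}
Adversarial examples on and off the data manifold were studied in
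\cite{gilmer,stutz}, and through tubular neighborhoods in \cite{khoury}. The
fact that the displacement to a nearest point is normal, whether or not that
point is unique, is classical. Lezeau and Lotz \cite[Section~3]{lezeau}
recently used it in this form to study tubes of arbitrary radius. We include
its one-line proof.

\section{RISK DECOMPOSITION BY NEAREST POINTS}

We recall the setting of \cite{source}, state the results in
Section~\ref{sec:main}, and prove them in Section~\ref{sec:proofs}.

\subsection{Data Manifold}

Write $\|\cdot\|$ for the Euclidean norm and $B_\epsilon(x)$ for the open ball
in $\R^D$. Let $\M\subset\R^D$ be a compact embedded $C^1$ manifold of
dimension $d<D$. It has no boundary, as the tubular neighborhood theorem used
in \cite{source} also requires. Let $N_w\M$ be the normal space at $w\in\M$,
and let $P_w$ be the matrix of the orthogonal projection of $\R^D$ onto
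$N_w\M$. The map $w\mapsto P_w$ is continuous, because
$P_w=I-J(J^\top J)^{-1}J^\top$, where $J$ is the Jacobian of a local
parametrization at the point corresponding to $w$.

Labeled data $(x,y)$ follow a Borel distribution $p$ on $\M\times\{-1,1\}$, and
$\mu$ denotes the distribution of $x$. We say that $\mu$ has \emph{full
support} if every nonempty open subset of $\M$ has positive measure. A
\emph{score function} is a continuous map $f:\R^D\to\R$, whose sign is the
predicted label.\footnote{The range is printed as $[0,1]$ in \cite{source}, but
the risks and Assumption A there are formulated for signed scores.}

\subsection{Robustness and Risk}

The in-manifold and normal perturbation sets at $x\in\M$ are
\[
B^{in}_\epsilon(x)=\{u\in\M:\|u-x\|\le\epsilon\},\qquad
B^{nor}_\epsilon(x)=\{x+v: v\in N_x\M,\ \|v\|\le\epsilon\}.
\]

\begin{definition}[Risks \cite{source}]
For $(x,y)\sim p$, set
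\begin{align*}
R_{std}(f)&=\Pr[f(x)y\le0],\\
R_{adv}(f,\epsilon)&=\Pr[\exists z\in B_\epsilon(x): f(z)y\le0],\\
R^{in}_{adv}(f,\epsilon)&=\Pr[\exists z\in B^{in}_\epsilon(x): f(z)y\le0],\\
R^{nor}_{adv}(f,\epsilon)&=
 \Pr[\exists z\in B^{nor}_\epsilon(x)\setminus\{x\}: f(z)y\le0].
\end{align*}
\end{definition}

\begin{definition}[Nearby-Normal-Risk \cite{source}]
Set $\NNR(f,\epsilon)=\Pr[A\wedge B\wedge C]$, where
\begin{align*}
A(x,y):&\quad f(z)y>0\ \text{ for all } z\in B^{nor}_\epsilon(x),\\
B(x,y):&\quad f(z)f(u)\le0\ \text{ for some } u\in B^{in}_{2\epsilon}(x)
 \text{ and some } z\in B^{nor}_\epsilon(u),\\
C(x,y):&\quad f(u)y>0\ \text{ for all } u\in B^{in}_{2\epsilon}(x).
\end{align*}
\end{definition}

All these events are Borel: for fixed $y$, each event or its complement is a
coordinate projection of a $\sigma$-compact set. We say that a risk
\emph{counts} a pair $(x,y)$ if the pair lies in the event defining that risk.

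\subsection{Main Result: Decomposition for Every Budget}\label{sec:main}

The following assumption of \cite{source} is needed only in part (ii).

\myparagraph{Assumption [A]:} In every neighborhood of each of its zeros, $f$
takes both positive and negative values.

\begin{thm}[Risk Decomposition]\label{thm:main}
For every $\epsilon>0$ and every score function $f$, the following hold.
\begin{enumerate}[(i)]
\item $R_{adv}(f,\epsilon)\le R^{nor}_{adv}(f,\epsilon)
 +R^{in}_{adv}(f,2\epsilon)+\NNR(f,\epsilon)$.
\item Let $f$ satisfy Assumption A and let $\mu$ have full support. If
$R^{nor}_{adv}(f,\epsilon)=0$, then
\[
R_{adv}(f,\epsilon)\le R^{in}_{adv}(f,2\epsilon).
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remark:} Adding $R_{std}(f)\ge0$ to the right-hand sides gives
the two inequalities of \cite[Theorem~1]{source}. They are stated there for
smooth $\M$ and for $\epsilon$ below a threshold depending on $\M$.

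\medskip
The next result is not used in the proof of Theorem~\ref{thm:main}. It shows
that nothing is lost by making the support condition explicit.

\begin{thm}[Tightness of the Support Condition]\label{thm:tight}
Let $\M$ be smooth. There is a $\Delta>0$, depending only on $\M$, such that
for every $0<\epsilon<\Delta$ and every distribution $\mu$ on $\M$ the
following are equivalent.
\begin{enumerate}[(a)]
\item For every $p$ with marginal $\mu$ and every score function $f$ satisfying
Assumption A,
\[
R^{nor}_{adv}(f,\epsilon)=0\quad\Longrightarrow\quad
R_{adv}(f,\epsilon)\le R_{std}(f)+R^{in}_{adv}(f,2\epsilon).
\]
\item The support of $\mu$ is a union of connected components of $\M$.
\end{enumerate}
\end{thm}

For connected $\M$, condition (b) is exactly full support. In general, it is
full support once the components that carry no data are discarded.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:tight}}
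\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

The pairs that violate $C$ have probability exactly
$R^{in}_{adv}(f,2\epsilon)$. So fix a pair $(x,y)$ that satisfies $C$.

Given $z\in B_\epsilon(x)$, let $u$ be any point of the compact set $\M$
nearest to $z$. The derivative of $w\mapsto\|z-w\|^2$ along $\M$ vanishes at
$u$, which says that $z-u\in N_u\M$. Also $\|z-u\|\le\|z-x\|<\epsilon$, and so
$\|u-x\|<2\epsilon$. Together with $C$, this gives
\begin{equation}\label{eq:near}
z\in B^{nor}_\epsilon(u),\qquad u\in B^{in}_{2\epsilon}(x),\qquad f(u)y>0.
\end{equation}

\myparagraph{Proof of (i).}
Suppose that $R_{adv}$ counts $(x,y)$, and choose $z\in B_\epsilon(x)$ with
$f(z)y\le0$. By \eqref{eq:near}, $B$ holds. If $A$ holds too, then $\NNR$
counts the pair. If $A$ fails, then $R^{nor}_{adv}$ counts it, since $C$ gives
$f(x)y>0$ and so the failure occurs at a point other than $x$. \qed

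\myparagraph{Proof of (ii).}
Take any $z\in B_\epsilon(x)$, with $u$ as above, and consider the continuous
function
\[
h(w)=f(w)\,f\bigl(w+P_w(z-u)\bigr),\qquad w\in\M.
\]
If $h(w)<0$, then $f$ has opposite signs at the two ends of the segment from
$w$ to $w+P_w(z-u)$, so it takes both signs strictly between them. Since
$\|P_w(z-u)\|<\epsilon$, those points lie in
$B^{nor}_\epsilon(w)\setminus\{w\}$. Thus $R^{nor}_{adv}$ counts both $(w,1)$
and $(w,-1)$. The open set $\{h<0\}$ therefore has measure zero, and by full
support it is empty.

In particular $f(u)f(z)=h(u)\ge0$, so $f(z)y\ge0$ by \eqref{eq:near}. This
holds for every $z$ in the open ball $B_\epsilon(x)$, so by Assumption A the
ball contains no zero of $f$. Hence $f(z)y>0$ on the whole ball, and $R_{adv}$
does not count $(x,y)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:tight}}

Let $S$ be the support of $\mu$. It is compact, and $\mu(S)=1$.

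\myparagraph{The Condition Is Sufficient.}
Under (b), $S$ is itself a compact manifold without boundary. It has the same
normal spaces as $\M$, and $\mu$ has full support on it. Replacing $\M$ by $S$
leaves $R_{adv}$ and $R^{nor}_{adv}$ unchanged and cannot increase
$R^{in}_{adv}$. So Theorem~\ref{thm:main}(ii), applied to $S$, gives (a) for
every $\epsilon>0$.

\myparagraph{The Condition Is Necessary.}
To build counterexamples we use the following part of the tubular neighborhood
theorem \cite[Chapter~II, Theorem~11.4]{bredon}. For a compact smooth
submanifold $\M\subset\R^D$ there is a $\Delta>0$ such that $(w,v)\mapsto w+v$
is injective on $\{(w,v):w\in\M,\ v\in N_w\M,\ \|v\|<\Delta\}$.

Let $0<\epsilon<\Delta$ and suppose that (b) fails. Then the closed set $S$ is
not open in $\M$, so there are $x_0\in S$ and $u\in\M\setminus S$ with
$\|u-x_0\|<\epsilon/2$. Choose $v\in N_u\M$ with $\|v\|=\epsilon/2$, and put
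$c=u+v$. By injectivity, $c$ lies outside the compact set
\[
K=\M\cup\bigcup_{w\in S}B^{nor}_\epsilon(w)
 =\M\cup\{w+P_wa: w\in S,\ a\in\R^D,\ \|a\|\le\epsilon\}.
\]
Take $0<r<\operatorname{dist}(c,K)$, labels $y\equiv1$, and
$f(z)=\|z-c\|^2-r^2$. This $f$ satisfies Assumption A and is positive on $K$,
so
\[
R_{std}(f)=R^{in}_{adv}(f,2\epsilon)=R^{nor}_{adv}(f,\epsilon)=0.
\]
On the other hand, $f(c)<0$, and the open ball $B_\epsilon(c)$ contains
$x_0\in S$. Hence $R_{adv}(f,\epsilon)\ge\mu(\M\cap B_\epsilon(c))>0$, and (a)
fails. \qed

\section{EXAMPLES}

Two examples explain where we depart from \cite{source}. In both, $\M$ is the
unit circle, $y\equiv1$, and $0<\epsilon<1$ is arbitrary. Here
$B^{nor}_\epsilon(x)=\{tx:|t-1|\le\epsilon\}$. We write $e=(1,0)$. Both score
functions satisfy Assumption A.

\myparagraph{Data on a Half Circle.}
Let $\mu$ be uniform on the half circle $\{x\in\M:x_2\le0\}$. Put
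$c=(1+\epsilon/2,\epsilon/2)$ and $f(z)=\|z-c\|^2-\epsilon^2/16$. The disc
$\{f\le0\}$ lies in $\{z_1>1,\ z_2>0\}$. It therefore misses the circle and
every set $B^{nor}_\epsilon(x)$ with $x_2\le0$, so the standard, in-manifold
and normal risks are zero. Yet $\|c-e\|<\epsilon$, so $R_{adv}(f,\epsilon)>0$.
Thus the printed part (ii) fails even for a distribution with a density.

\myparagraph{Data on the Whole Circle.}
In \cite{source}, part (ii) is deduced from part (i) through the claim that
zero normal risk forces $\NNR=0$. Because $B^{nor}_\epsilon$ is closed, this
claim can fail even under full support. Let $\mu$ be uniform on the circle and
let $f(z)=1+\epsilon-z_1$. Then $C$ always holds and $A$ holds for $x\ne e$, so
$R^{nor}_{adv}(f,\epsilon)=0$. But $f$ vanishes at
$(1+\epsilon)e\in B^{nor}_\epsilon(e)$, so $B$ holds whenever
$\|x-e\|\le2\epsilon$. Hence $\NNR(f,\epsilon)>0$. Our proof of (ii) does not
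pass through $\NNR$ and is unaffected.

\section{CONCLUSION}

Both parts of the manifold risk decomposition follow from choosing a nearest
point, with one continuity argument added for the second part. The resulting
bounds hold for all budgets and contain no standard risk term. The first holds
for every distribution. The second holds when the data fill each component of
the manifold that they occupy, and no weaker condition on the input
distribution suffices.

\begin{thebibliography}{9}

\bibitem{source}
W.~Zhang, Y.~Zhang, X.~Hu, M.~Goswami, C.~Chen, and D.~Metaxas.
A manifold view of adversarial risk.
In \emph{AISTATS}, PMLR 151:11598--11614, 2022. arXiv:2203.13277.

\bibitem{journal}
W.~Zhang, Y.~Zhang, X.~Hu, Y.~Yao, M.~Goswami, C.~Chen, and D.~Metaxas.
Manifold-driven decomposition for adversarial robustness.
\emph{Frontiers in Computer Science}, 2024.

\bibitem{trades}
H.~Zhang, Y.~Yu, J.~Jiao, E.~Xing, L.~El~Ghaoui, and M.~Jordan.
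Theoretically principled trade-off between robustness and accuracy.
In \emph{ICML}, 2019.

\bibitem{gilmer}
J.~Gilmer, L.~Metz, F.~Faghri, S.~Schoenholz, M.~Raghu, M.~Wattenberg, and
I.~Goodfellow. Adversarial spheres. arXiv:1801.02774, 2018.

\bibitem{stutz}
D.~Stutz, M.~Hein, and B.~Schiele.
Disentangling adversarial robustness and generalization.
In \emph{CVPR}, 2019. arXiv:1812.00740.

\bibitem{khoury}
M.~Khoury and D.~Hadfield-Menell.
On the geometry of adversarial examples. arXiv:1811.00525, 2018.

\bibitem{lezeau}
P.~Lezeau and M.~Lotz.
Tubular neighbourhoods of Pfaffian sets and applications to neural networks.
arXiv:2607.08370, 2026.

\bibitem{bredon}
G.~E. Bredon. \emph{Topology and Geometry}.
Graduate Texts in Mathematics 139, Springer, 1993.

\end{thebibliography}

\end{document}
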